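# A Short Proof of the Maximum Choice Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking items by how much of the population dominates them is a common way to build a shortlist. The maximum choice theorem of Ruppert, Aleksandrova and Engel justifies this practice: among the shortlists that respect the preferences and are no larger, the one cut from this ranking contains the most pairs in which neither item beats the other. We prove the theorem at full strength by completing a square. The key observation is that a competing shortlist either lies inside the proposed one or is large enough for the square to be increasing. The argument avoids the knapsack-type lemma of the original proof, one step of which does not hold in general. It also covers ties at the cut-off.

## 1 Introduction

A recommender system shows only a few of the available items, and a genetic algorithm keeps only a part of its population. In both cases the items are often just partially ordered. One way to rank them, used for instance by Fonseca and Fleming [3], is to count how many others dominate each item.

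Ruppert, Aleksandrova and Engel [7] extended this count to arbitrary relations and measures under the name *$k$-Pareto optimality*. Their main result, the *maximum choice theorem*, says that its sublevel sets solve a natural extremal problem. Their proof writes the objective as a single integral and extends that expression to an auxiliary functional on sets of finite measure. It then maximizes the functional by an exchange argument modelled on Dantzig's greedy rule for the knapsack problem [1].

We know of no other proof. Our comparisons refer to the arXiv text of January 2022. We have not been able to consult the proceedings text or the later journal version [8].

Two ingredients of our proof are not new. The first is the integral formula of [7], which we prove again below. The second is to subtract a threshold from the integrand so that it changes sign exactly on leaving the candidate set. This device is familiar from the Neyman–Pearson lemma [6], Everett's multiplier method [2] and the bathtub principle [5, Theorem 1.14]. None of these results is invoked. What we add is that every competitor not contained in the candidate has measure above the threshold, which settles the comparison once a square is completed.

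This note makes three contributions:

1. A short, self-contained proof of both parts of the theorem, see Section 3.
2. An exact description of when the original exchange step fails, see Section 4.1.
3. A formula for the loss of choice, which proves the extension to ties announced in [7], see Section 4.2.

## 2 Selections and Their Choice

The notions in this section are those of [7].

### 2.1 Definitions

Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space and let $R\in\Sigma\otimes\Sigma$ be a binary relation on $X$. No order axiom is imposed, and in particular $R$ need not be transitive. We write $yR^*x$, and call $y$ *strictly preferable* to $x$, when $yRx$ holds and $xRy$ does not. Thus $yR^*x$ and $xR^*y$ never hold together.

**Definition 1.** A set $S\in\Sigma$ is a *selection* if, with each of its elements, it contains every element strictly preferable to that one.

**Definition 2.** The *$k$-Pareto optimality* of $x$ is
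$$\operatorname{po}(x)=\mu(\{y\mid yR^*x\}).$$
For real $k$, the *at least $k$-Pareto optimal elements* form the set $T_k=\{x\mid \operatorname{po}(x)\le k\}$.

The only outside result we need is Fubini's theorem for sets [4]. It says that for $E\in\Sigma\otimes\Sigma$, the sections of $E$ are measurable, their measures form a measurable function, and
$$(\mu\times\mu)(E)=\int_X\mu(\{y\mid (x,y)\in E\})\,d\mu(x),$$
and likewise with the coordinates exchanged. In particular, $\operatorname{po}$ and $T_k$ are measurable.

### 2.2 The Maximum Choice Problem

**Definition 3.** The *choice* of a set $A\in\Sigma$ is
$$\operatorname{cho}(A)=(\mu\times\mu)\big(\{(x,y)\in A^2\mid \text{neither } xR^*y \text{ nor } yR^*x\}\big).$$

A selection *offers maximum choice for $m$* if its measure is at most $m$ and no selection of measure at most $m$ has greater choice. The maximum choice problem asks for these selections.

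### 2.3 Example

Take the points $a=(1,2)$, $b=(4,1)$, $c=(2,3)$, $d=(3,4)$, with the counting measure and the coordinatewise order $\le$. The points $a,c,d$ form a chain, and $b$ is incomparable with each of them. The values of $\operatorname{po}$ at $a,b,c,d$ are $0,0,1,2$.

There are two selections of size 3. The chain $\{a,c,d\}$ has choice 3, since only the diagonal pairs count. The set $T_1=\{a,b,c\}$ has choice 7, since only $(a,c)$ and $(c,a)$ are excluded.

## 3 The Maximum Choice Theorem

**Theorem 1** (Ruppert, Aleksandrova and Engel [7]). *Suppose that $T_k$ is a selection of finite measure. Then $T_k$ offers maximum choice for $\mu(T_k)$, and every selection that does so is contained in $T_k$ up to a null set.*

We first derive the integral formula of [7], written with a completed square.

**Integral Formula.** *For every selection $S$ of finite measure and every real $k$,*
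$$\operatorname{cho}(S)+k^2=(\mu(S)-k)^2+2\int_S(k-\operatorname{po})\,d\mu. \tag{1}$$

*Proof.* The pairs of $S^2$ not counted by $\operatorname{cho}(S)$ form two disjoint sets: those with $yR^*x$ and those with $xR^*y$. Since $S$ is a selection, Fubini's theorem gives each set the measure $\int_S\operatorname{po}\,d\mu$, which is therefore finite. Hence $\operatorname{cho}(S)=\mu(S)^2-2\int_S\operatorname{po}\,d\mu$, and this is (1) with the square expanded. ∎

*Proof of Theorem 1.* Let $S$ be a selection with $\mu(S)\le\mu(T_k)$. We must show that $\operatorname{cho}(S)\le\operatorname{cho}(T_k)$, strictly if $\mu(S\setminus T_k)>0$.

If $S\subseteq T_k$, this holds because $S^2\subseteq T_k^2$. Otherwise, pick $x\in S\setminus T_k$. As $S$ contains everything strictly preferable to $x$,
$$k<\operatorname{po}(x)\le\mu(S)\le\mu(T_k). \tag{2}$$
Now replace $S$ by $T_k$ on the right of (1). By (2), the square does not decrease. Neither does the integral, because $k-\operatorname{po}$ is negative on the part removed, $S\setminus T_k$, and nonnegative on the part added, $T_k\setminus S$. If the part removed has positive measure, the integral strictly increases. ∎

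The proof allows atoms, an infinite total measure, and competitors of measure strictly less than $\mu(T_k)$.

## 4 Further Theoretical Explorations

Nothing in this section is needed for Theorem 1.

### 4.1 Comparison with the Exchange Argument

The proof of Lemma 1 in [7] estimates the contributions of $A\setminus T_k$ and $T_k\setminus A$ separately. It joins the two estimates by the inequality
$$\mu(A\setminus T_k)\,(\mu(A)-2k)\le\mu(T_k\setminus A)\,(\mu(T_k)-2k), \tag{3}$$
asserted whenever $\mu(A)\le\mu(T_k)$. A second pass through the three inequalities then treats the case of equality.

Each factor on the left of (3) is at most the corresponding factor on the right, but the second factors can be negative. In fact, the right side minus the left side equals
$$\big(\mu(T_k)-\mu(A)\big)\big(\mu(A\cup T_k)-2k\big).$$
So (3) fails exactly when $\mu(A)<\mu(T_k)$ and $\mu(A\cup T_k)<2k$.

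This already happens for selections of the unit square with the area measure and the coordinatewise order, where $\operatorname{po}(x_1,x_2)=x_1x_2$. For $k=0.6$ and $A=[0,0.8]^2$,
$$\mu(A)=0.64<k-k\ln k=\mu(T_k),\qquad \mu(A\cup T_k)\le 1<2k.$$

The exchange argument therefore needs a further step to control the sign. In Section 3, line (2) supplies that control, and the auxiliary functional, the lemma and the separate analysis of equality are no longer needed.

### 4.2 Ties and the Loss of Choice

Put $T_k^*=\{x\mid\operatorname{po}(x)<k\}$. The supplement of [7] states, without proof, that selections lying between $T_k^*$ and $T_k$ are also optimal. The argument above proves this and measures how much a competitor loses.

**Proposition 1.** *Let $S$ and $T$ be selections of measures $s\le t<+\infty$, with $T_k^*\subseteq T\subseteq T_k$. Then*
$$\operatorname{cho}(T)-\operatorname{cho}(S)=(t-s)(t+s-2k)+2\int_{S\triangle T}|\operatorname{po}-k|\,d\mu\;\ge\;0. \tag{4}$$
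*If $S\not\subseteq T$, the difference vanishes if and only if $s=t$ and $T_k^*\subseteq S\subseteq T_k$ up to null sets.*

*Proof.* Subtract (1) for $S$ from (1) for $T$. Since $k-\operatorname{po}$ is nonnegative on $T$ and nonpositive outside $T$, this gives the identity in (4).

If $S\subseteq T$, the difference is nonnegative by inclusion. Otherwise, any $x\in S\setminus T$ gives $k\le\operatorname{po}(x)\le s$, so the first term on the right is at least $(t-s)^2$. The difference is then nonnegative, and it vanishes exactly when $s=t$ and the set
$$\{x\in S\triangle T\mid \operatorname{po}(x)\ne k\}=(S\setminus T_k)\cup(T_k^*\setminus S)$$
is null. ∎

In Section 2.3, with $k=1$, the two selections have equal size and differ in $b$ and $d$. Formula (4) reads $7-3=2(|0-1|+|2-1|)$.

## 5 Conclusion

The maximum choice theorem follows from one identity and one observation. Up to a constant, the choice of a selection is a square plus an integral that $T_k$ maximizes. A selection not contained in $T_k$ has measure above $k$, so the square favours $T_k$ as well. The same two facts handle ties at the threshold and give the exact loss of choice.
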